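# THE DOMAIN OF THE PROXIMAL SUBGRADIENT, AND EXCEPTIONAL SETS IN SUBGRADIENT CRITERIA

Claude

*Autonomous unpublished manuscript*

ABSTRACT. Let $H$ be a separable real Hilbert space. The sets on which Lipschitz functions $f\colon H\to R$ have proximal subgradients are shown to be exactly the dense $F_\sigma$ sets. For strictly differentiable functions ($C^1$ functions, if $H=R^n$) they are exactly the $F_\sigma$ sets which in no nonempty open set can be covered by countably many d.c. hypersurfaces. The proof rests on a dichotomy valid in every separable Banach space: an analytic set either has such a covering, or is mapped onto the dual unit ball by the derivative of an everywhere Gâteaux differentiable convex function. As a consequence, for strictly differentiable functions on $H$, an analytic set can be excepted from the subgradient criteria for monotonicity, Lipschitz behavior, constancy and convexity if and only if it has such a covering outside a nowhere dense set. A version for lower semicontinuous functions holds under a bound on the dimension of the subgradient set at the exceptional points.

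*AMS subject classification:* 49J52, 26B05, 26B25, 46G05.

## 1. Introduction.

A recurring theme in the theory of functions of a real variable is that a hypothesis on derivatives need not be verified everywhere. On the line, the sets which may be ignored are typically the countable ones. The reason one can go no further is that every uncountable Borel set carries a Cantor function. In this article we find the counterparts of countable sets and of Cantor functions for proximal analysis in several, or infinitely many, variables.

Throughout, $H\ne\{0\}$ is a separable real Hilbert space. If $f$ is lower semicontinuous and finite at $x$, then $\partial^\pi f(x)$ denotes the set of *proximal subgradients* of $f$ at $x$. These are the $\xi\in H$ such that, for some $\sigma>0$,

$$f(y)\ge f(x)+\langle\xi,y-x\rangle-\sigma\|y-x\|^2 \tag{1.1}$$

for all $y$ near $x$. We write $\operatorname{dom}(\partial^\pi f)$ for the set of points where such a $\xi$ exists.

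Clarke, Stern and Wolenski [8] characterized cone monotonicity, Lipschitz behavior, constancy and convexity by conditions on $\partial^\pi f$. They drew attention to two open matters. The first [8, §1] is the size of $\operatorname{dom}(\partial^\pi f)$, of which little was known beyond its density [5]. The second [8, Remark 4.2] is whether their criteria admit exceptional sets.

The work on the first question that we know of consists of examples. Clarke, Ledyaev and Wolenski [7] found a $C^1$ function on the line for which $\operatorname{dom}(\partial^\pi f)$ has measure zero. Benoist [3] showed that for a Lipschitz function on the line it can be any countable dense set; see also Borwein, Girgensohn and Wang [4]. We give an exact description.

Call a set *thin* if some continuous convex function fails to be Gâteaux differentiable at each of its points. By a theorem of Zajíček [17], the thin sets are those covered by countably many d.c. hypersurfaces, that is, graphs of differences of convex functions. On the line they are the countable sets. Theorem 4.1 below includes the following statements.

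(a) A set $A\subset H$ equals $\operatorname{dom}(\partial^\pi f)$ for some Lipschitz $f$ if and only if it is a dense $F_\sigma$ set.

(b) It equals $\operatorname{dom}(\partial^\pi f)$ for some strictly differentiable $f$ if and only if it is an $F_\sigma$ set whose intersection with each nonempty open set is not thin.

Strict differentiability is meant in the sense of [6], and in $R^n$ it is the same as being $C^1$. For instance, the rational translates of any product of $n$ Cantor sets make up $\operatorname{dom}(\partial^\pi f)$ for some $f\in C^1(R^n)$, although this set may have Hausdorff dimension zero. A countable union of hyperplanes never does.

It is easy to see why convex functions enter. Let $w$ be continuous and convex, and suppose that $f-w$ has a local minimum at $x$. Then every subgradient of $w$ at $x$ is a proximal subgradient of $f$. If $f$ is differentiable at $x$, so is $w$, and we have found a point of $\operatorname{dom}(\partial^\pi f)$ outside a prescribed thin set.

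The difficulty lies in the converse. One must construct a differentiable function from the sole information that a set is not thin. This is done by Theorem 3.1, which implies:

(c) In a separable Banach space, an analytic set $E$ is not thin if and only if there is an everywhere Gâteaux differentiable, Lipschitz, convex function whose derivative maps a compact subset of $E$ onto the closed dual unit ball.

On the line this derivative is a Cantor function. The nearest earlier results come from optimal transport in $R^n$, where measures vanishing on d.c. hypersurfaces are those which can always be transported by gradients of convex functions (McCann [14], Gigli [11]; see Aussedat [2] for higher codimension). Those results start from a measure, and their conclusions hold almost everywhere. We need differentiability at every point, and obtain it from the Knaster–Kuratowski–Mazurkiewicz lemma and a category argument.

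For the second question we prove the following.

(d) For lower semicontinuous $f$, the criteria of [8] need not be verified on a thin set at whose points $f$ has at most one proximal subgradient. For strictly differentiable functions, an analytic set can be excepted if and only if it is the union of a thin set and a nowhere dense set.

By (a), the proviso in the first sentence cannot be dropped, even for countable sets.

Section 2 collects the preliminaries. The dichotomy is proved in §3, the description of domains in §4, and the results on exceptional sets in §5. We work with thinness of an arbitrary order $k$, the statements above being the case $k=1$.

## 2. Preliminaries.

Let $X$ be a separable real Banach space. The closed unit ball $B^*$ of $X^*$ is given the weak\* topology, in which it is compact and metrizable. We identify $H^*$ with $H$, and write $B(x,r)$ for an open ball. The dimension of a convex set is that of its affine hull, and $\dim\emptyset=-1$. A set is *analytic* if it is empty or a continuous image of a Polish space. All Borel sets are analytic.

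For locally Lipschitz $f$, the generalized gradient of [6] is denoted by $\partial f(x)$. It is the usual subdifferential when $f$ is convex, and in $H$ it contains $\partial^\pi f(x)$. A locally Lipschitz $f$ is *strictly differentiable* when $\partial f(x)=\{f'(x)\}$ is a singleton for all $x$. In that case $f'$ is locally bounded and norm-to-weak\* continuous. As in [8], $C^{1+}$ means Fréchet differentiable with locally Lipschitz derivative.

Let $\mathcal W$ be the set of convex functions on $X$ which are Lipschitz of rank 1. The letter $k$ always denotes a positive integer.

DEFINITION 2.1. A set $E\subset X$ is *$k$-thin* if there exists $w\in\mathcal W$ with $\dim\partial w(x)\ge k$ for all $x\in E$.

Subsets and translates of $k$-thin sets are $k$-thin. So are countable unions, as one sees by forming $\sum2^{-j}(w_j-w_j(0))$. A continuous convex function agrees locally with a multiple of a member of $\mathcal W$. By separability, the definition is therefore unchanged if $w$ is allowed to be any continuous convex function. In particular, 1-thin means thin.

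A *d.c. hypersurface* is a set $\{y+(g_1(y)-g_2(y))v:y\in Y\}$, where $Y$ is a closed subspace of codimension one, $v\notin Y$, and $g_1,g_2$ are Lipschitz convex functions on $Y$. The following result gives our statements their geometric meaning, but is not otherwise used.

THEOREM 2.2 (ZAJÍČEK [17]). *A subset of $X$ is 1-thin if and only if it is covered by countably many d.c. hypersurfaces. For $k\le n$, a subset of $R^n$ is $k$-thin if and only if it is covered by countably many d.c. surfaces of dimension $n-k$ (points, if $k=n$).*

We next recall the criteria. For a cone $K\subset H$, put $K^*=\{\xi:\langle\xi,v\rangle\le0\ \forall v\in K\}$.

THEOREM 2.3 ([8, Theorems 2.4, 3.2, 3.6 and 4.1]). *Let $U\subset H$ be open and convex, and let $f\colon U\to(-\infty,\infty]$ be lower semicontinuous and finite somewhere. Then $\operatorname{dom}(\partial^\pi f)$ is dense in $\{f<\infty\}$, and the following hold.*

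(M) *If $\partial^\pi f(x)\subset K^*$ for all $x\in U$, then $f(y)\le f(x)$ whenever $x,y\in U$ and $y-x\in K$.*

(L) *If $\|\xi\|\le C$ for all $x\in U$ and $\xi\in\partial^\pi f(x)$, where $C\geq 0$, then $f$ is Lipschitz of rank $C$ (constant, if $C=0$).*

(C) *If $\langle\xi_1-\xi_2,x_1-x_2\rangle\ge0$ for all $x_i\in U$ and $\xi_i\in\partial^\pi f(x_i)$, then $f$ is convex.*

We shall also use Stegall's variational principle [16] (see also [7]). It states that if $\Phi$ is lower semicontinuous, bounded below and somewhere finite on a closed ball of $H$, then $\Phi-\langle\zeta,\cdot\rangle$ attains its minimum on that ball for a dense set of $\zeta\in H$.

The next lemma makes precise the argument sketched in the introduction. The device of subtracting a convex function is familiar from proofs of the dense differentiability of convex functions, as in [5].

LEMMA 2.4. *Let $f$ be lower semicontinuous on an open set $U\subset H$. Let $E\subset U$ be $k$-thin, and suppose that $\dim\partial^\pi f(y)<k$ for all $y\in E$. If $\xi\in\partial^\pi f(x)$, then there exist $x_j\in U\setminus E$ and $\xi_j\in\partial^\pi f(x_j)$ with $x_j\to x$ and $\xi_j\to\xi$.*

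PROOF. Take $w$ as in Definition 2.1. Let (1.1) hold on a closed ball in $U$ with center $x$ and radius $r$, and let $0<\varepsilon<r/2$. There exists $\zeta$ with $\|\zeta\|\le\varepsilon$ such that

$$z\mapsto f(z)-\langle\xi+\zeta,z-x\rangle+(\sigma+1)\|z-x\|^2-\varepsilon w(z)$$

attains its minimum over the ball at some point $y$. Comparing the values at $y$ and $x$ and using (1.1), we get $\|y-x\|^2\le2\varepsilon\|y-x\|$. Thus $\|y-x\|\le2\varepsilon<r$. Since $y$ is an interior minimizer and $w$ is convex,

$$\xi+\zeta-2(\sigma+1)(y-x)+\varepsilon\,\partial w(y)\subset\partial^\pi f(y).$$

Hence $\dim\partial^\pi f(y)\ge\dim\partial w(y)$, which excludes $y\in E$. The set on the left is nonempty and lies within $(4\sigma+6)\varepsilon$ of $\xi$. Now let $\varepsilon\to0$. ∎

## 3. A dichotomy for analytic sets.

For $\Gamma\subset X$, write $\partial u(\Gamma)=\bigcup_{x\in\Gamma}\partial u(x)$.

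THEOREM 3.1. *Let $E$ be an analytic subset of a separable Banach space $X$. Exactly one of the following holds.*

(i) *$E$ is $k$-thin.*

(ii) *There exist a compact set $\Gamma\subset E$ and $u\in\mathcal W$ such that $\partial u(\Gamma)=B^*$ and $\dim\partial u(x)<k$ for every $x\in X$.*

We first introduce a way of measuring convex sets. Fix a countable dense subset of $X$. To each $k$-tuple $e_1,\dots,e_k$ of its elements associate the map $\pi(p)=(\langle p,e_1\rangle,\dots,\langle p,e_k\rangle)$ and the *size function*

$$s(C)=\text{the Lebesgue measure of }\pi(C)\subset R^k,$$

defined for compact convex $C\subset B^*$. There are countably many size functions. Each is monotone under inclusion, and $\dim C<k$ if and only if all of them vanish on $C$.

Suppose that $C_j$ and $C$ are compact convex subsets of $B^*$, and that $C$ contains every limit of points chosen from a subsequence of the $C_j$. Then

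$$\limsup_j s(C_j)\le s(C). \tag{3.1}$$

Indeed, by compactness, each open set containing $\pi(C)$ contains $\pi(C_j)$ for large $j$.

Now let $L\subset X\times R$ be nonempty and compact. For $p\in B^*$ and $y\in X$ put

$$\psi_L(p)=\max_{(x,h)\in L}\{\langle p,x\rangle-h\},\qquad u_L(y)=\max_{p\in B^*}\{\langle p,y\rangle-\psi_L(p)\}.$$

The function $\psi_L$ is convex and continuous on $B^*$, and $u_L\in\mathcal W$. By convex duality, $\partial u_L(y)$ is the set of $p$ at which the second maximum is attained. The *cell* of a point $(x,h)\in L$ is

$$C_L(x,h)=\{p\in B^*:\psi_L(p)=\langle p,x\rangle-h\}.$$

The cells are compact and convex, possibly empty, and they cover $B^*$. Since $\langle p,x\rangle-\psi_L(p)\le h$, with equality on the cell, we have

$$C_L(x,h)\subset\partial u_L(x). \tag{3.2}$$

For finite $L$ in Euclidean space these are the cells of a power diagram [1].

The key step is that, if the heights $h$ cannot be chosen to make all cells small, then they can be chosen to make all cells large. The way in which the Knaster–Kuratowski–Mazurkiewicz lemma is used here resembles its use for equilibrium prices by Gale [10].

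LEMMA 3.2. *Suppose that $S\subset X$ is not $k$-thin. Let $s$ be a size function and $\varepsilon>0$. Then there is a nonempty finite set $L\subset S\times R$ all of whose cells satisfy $s(C)<\varepsilon$.*

PROOF. The set $\mathcal W_0=\{w\in\mathcal W:w(0)=0\}$ is compact and metrizable under pointwise convergence. By (3.1), the sets

$$\{w\in\mathcal W_0:s(\partial w(x))\ge\varepsilon\},\qquad x\in S,$$

are closed. Their intersection is empty, since $S$ is not $k$-thin. Hence there are $x_1,\dots,x_m\in S$ such that

$$\min_i s(\partial w(x_i))<\varepsilon\quad\forall w\in\mathcal W. \tag{3.3}$$

Choose $T>m\max_{i,j}\|x_i-x_j\|$. For $t$ in the simplex $\Delta=\{t\in R^m:t_i\ge0,\ \sum t_i=1\}$, let

$$L(t)=\{(x_i,-Tt_i):1\le i\le m\},$$

and let $C_i(t)$ be the cell of the $i$th point. By (3.1), the sets

$$\Delta_i=\{t\in\Delta:s(C_i(t))\ge\varepsilon\}$$

are closed. If $t_i=0$, choose $j$ with $t_j\ge1/m$. A point $p\in C_i(t)$ would satisfy $\langle p,x_i-x_j\rangle\ge T/m$, which is impossible. Thus $t_i>0$ on $\Delta_i$.

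Suppose that the lemma is false. Then the $\Delta_i$ cover $\Delta$. By the preceding observation, the face of $\Delta$ spanned by the vertices with indices in a set $J$ is covered by the $\Delta_i$ with $i\in J$. The Knaster–Kuratowski–Mazurkiewicz lemma [12] states that closed sets with this property have a common point $t$. By (3.2), the function $w=u_{L(t)}$ then violates (3.3). ∎

PROOF OF THEOREM 3.1. Suppose first that both alternatives hold, and take $w\in\mathcal W$ with $\dim\partial w\ge k$ on $E$. Given $y\in X$, choose $p\in\partial w(y)\subset B^*$, and then $z\in\Gamma$ with $p\in\partial u(z)$. We have

$$u(y)-u(z)\ge\langle p,y-z\rangle\ge w(y)-w(z).$$

Consequently a point $x$ which minimizes $u-w$ over $\Gamma$ minimizes it over $X$. Then $\partial w(x)\subset\partial u(x)$, a contradiction.

Now suppose that $E$ is not $k$-thin. We begin with a standard reduction (compare [15]). Write $E=\varphi(Z_0)$, with $Z_0$ Polish and $\varphi$ continuous. Remove from $Z_0$ all open sets whose images are $k$-thin. Their union is a countable union of such sets, so its image is $k$-thin. What remains is therefore a nonempty closed set $Z$, in which no nonempty relatively open set has a $k$-thin image.

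Give $Z\times R$ the maximum of a complete metric on $Z$ and the usual metric on $R$. The space $\mathcal K$ of its nonempty compact subsets is complete in the Hausdorff metric. For $\Lambda\in\mathcal K$ put

$$L(\Lambda)=\{(\varphi(z),h):(z,h)\in\Lambda\},$$

which depends continuously on $\Lambda$. Let $G(s,\varepsilon)$ be the set of $\Lambda$ for which every cell of $L(\Lambda)$ satisfies $s(C)<\varepsilon$.

We claim that $G(s,\varepsilon)$ is open. Let $\Lambda_j\to\Lambda$ with $\Lambda_j\notin G(s,\varepsilon)$, and write $L_j=L(\Lambda_j)$, $L=L(\Lambda)$. Choose $(x_j,h_j)\in L_j$ whose cell has size at least $\varepsilon$. Along a subsequence, $(x_j,h_j)\to(x,h)\in L$. Since $\psi_{L_j}\to\psi_L$ uniformly on $B^*$, limits of points of these cells belong to $C_L(x,h)$. By (3.1), $\Lambda\notin G(s,\varepsilon)$.

We claim next that $G(s,\varepsilon)$ is dense. It suffices to approximate a finite set $\Lambda=\{(z_i,h_i)\}$ to within a given $\delta>0$. Choose a relatively open neighborhood $O_i$ of $z_i$ such that $O_i$ and $\varphi(O_i)$ have diameter less than $\delta$. Lemma 3.2 gives a finite set $L_i\subset\varphi(O_i)\times R$ whose cells have size less than $\varepsilon$.

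Delete from $L_i$ the points with empty cells; this does not change the other cells. If $(x,h)$ and $(x',h')$ remain, and $p$ lies in the cell of the first, then $h-h'\le\langle p,x-x'\rangle<\delta$. Adding a constant to all the heights in $L_i$ does not change the cells either. We may therefore assume that these heights are within $\delta$ of $h_i$.

Lift each $L_i$ to a finite subset of $O_i\times R$, and let $\Lambda'$ be the union of the lifts. Then $\Lambda'$ is within $\delta$ of $\Lambda$. The cell of a point of $L_i$ relative to $L(\Lambda')=\bigcup_jL_j$ is contained in its cell relative to $L_i$. Thus $\Lambda'\in G(s,\varepsilon)$, as claimed.

By Baire's theorem, some $\Lambda$ belongs to $G(s,1/j)$ for all $s$ and $j$. All cells of $L=L(\Lambda)$ then have dimension less than $k$. Let $u=u_L$, and let $\Gamma\subset E$ be the projection of $L$ on $X$. By (3.2), $\partial u(\Gamma)=B^*$.

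Suppose finally that some $\partial u(y)$ contains a $k$-dimensional simplex $\Sigma$. On $\Sigma$ we have $\psi_L=\langle\cdot,y\rangle-u(y)$. Let $C_L(x,h)$ be a cell containing the barycenter of $\Sigma$. The function $\psi_L-\langle\cdot,x\rangle+h$ is affine and nonnegative on $\Sigma$, and vanishes at the barycenter. It therefore vanishes on $\Sigma$, so that $\Sigma\subset C_L(x,h)$. This is impossible, and (ii) follows. ∎

REMARK 3.3. The first paragraph of the proof used only that $u$ is continuous and convex, with $\partial u(\Gamma)\supset B^*$ and $\dim\partial u<k$ on $\Gamma$. Let $\Gamma_1,\dots,\Gamma_n\subset R$ be Cantor sets, and let $u_i$ be a primitive of a continuous nondecreasing function mapping $\Gamma_i$ onto $[-1,1]$. The function $u(x)=\sum u_i(x_i)$ then shows that $\Gamma_1\times\dots\times\Gamma_n$ is not thin in $R^n$.

## 4. The domain of the proximal subgradient.

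THEOREM 4.1. *Let $A$ be a subset of the separable Hilbert space $H$.*

(a) *The following are equivalent:*

1. *$A=\operatorname{dom}(\partial^\pi f)$ for some lower semicontinuous $f\colon H\to R$;*
2. *$A=\operatorname{dom}(\partial^\pi f)$ for some bounded Lipschitz $f$;*
3. *$A$ is a dense $F_\sigma$ set.*

(b) *For each $k$, the following are equivalent:*

1. *$A=\operatorname{dom}(\partial^\pi f)$ for some lower semicontinuous $f\colon H\to R$ with $\dim\partial^\pi f(x)<k$ for all $x$;*
2. *$A=\operatorname{dom}(\partial^\pi f)$ for some bounded Lipschitz $f$ with $\dim\partial f(x)<k$ for all $x$;*
3. *$A$ is an $F_\sigma$ set, and there is no nonempty open $V\subset H$ for which $A\cap V$ is $k$-thin.*

When $k=1$, the function in (b)(2) is strictly differentiable, and every strictly differentiable function satisfies the dimension bound in (b)(1). This gives statement (b) of the introduction.

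The function $f$ will be the sum of a series. The $j$th term confines to a closed subset of $A$ the points where (1.1) holds globally with $\sigma=j$. We need two lemmas. In both, $F\subset H$ is closed, $V=H\setminus F$, and

$$d(x)=\min\{1,\operatorname{dist}(x,F)\},$$

with $d\equiv1$ if $F$ is empty. The first is a smoothing result of a known type; compare Czarnecki and Rifford [9].

LEMMA 4.2. *Let $g\colon H\to R$ be bounded and Lipschitz of rank $\ell$, and let $\varepsilon>0$. There is a function $\tilde g$, Lipschitz of rank $\ell+\varepsilon$ on $H$ and $C^{1+}$ on $V$, such that $g\le\tilde g\le g+\varepsilon$ and*

$$\tilde g(x)=g(x),\qquad\partial\tilde g(x)\subset\partial g(x)\qquad\forall x\in F.$$

PROOF. By the theorem of Lasry and Lions [13], the functions

$$g^\lambda(x)=\sup_a\inf_b\Big\{g(x+a+b)+\frac{\|b\|^2}{2\lambda}-\frac{\|a\|^2}{\lambda}\Big\}$$

are $C^{1+}$ and tend uniformly to $g$ as $\lambda\downarrow0$. Because $g$ is Lipschitz, we may restrict to $\|b\|\le2\ell\lambda$ and $\|a\|\le\ell\lambda$. Hence

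$$g^\lambda(x+v)-g^\lambda(x)\le\sup_{\|c\|\le3\ell\lambda}\{g(x+c+v)-g(x+c)\}. \tag{4.1}$$

Cover $V$ by balls $B(y_i,\delta_i/2)$, $i\ge1$, where $y_i\in V$ and $\delta_i=d(y_i)/2$. Let $\beta_i\colon H\to[0,1]$ be smooth and Lipschitz, equal to 1 on $B(y_i,\delta_i/2)$ and to 0 outside $B(y_i,\delta_i)$. The Lipschitz functions $\alpha_i=\beta_i\prod_{j<i}(1-\beta_j)$ form a smooth, locally finite partition of unity on $V$, and $d\ge\delta_i$ wherever $\alpha_i\ne0$.

Choose $\lambda_i>0$ and constants $c_i$ so that $3\ell\lambda_i\le\delta_i$ and $g_i=g^{\lambda_i}+c_i$ satisfies

$$0\le g_i-g\le\frac{\varepsilon2^{-i}\delta_i}{1+\operatorname{Lip}(\alpha_i)}.$$

Put $\tilde g=g+\sum\alpha_i(g_i-g)$. Then $g\le\tilde g\le g+\varepsilon$, $\tilde g=g$ on $F$, and $\tilde g=\sum\alpha_ig_i$ is $C^{1+}$ on $V$. With $\Delta$ denoting the increment from $x$ to $x+v$, we have

$$\Delta\tilde g=\Big(1-\sum\alpha_i(x)\Big)\Delta g+\sum\alpha_i(x)\Delta g_i+\sum(\Delta\alpha_i)\,(g_i-g)(x+v).$$

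By (4.1) and the choice of the $g_i$, it follows that

$$\Delta\tilde g\le\sup_{\|c\|\le d(x)}\{g(x+c+v)-g(x+c)\}+\varepsilon\|v\|\max\{d(x),d(x+v)\}.$$

This gives the Lipschitz rank. It also shows that at points of $F$ the generalized directional derivatives of $\tilde g$ do not exceed those of $g$, which is the asserted inclusion. ∎

A *model* is a pair $(\Gamma,u)$, where $\Gamma\subset H$ is compact, $u\in\mathcal W$, and $\partial u(\Gamma)$ is the closed unit ball. The simplest example is $(\{a\},\|\cdot-a\|)$, and Theorem 3.1 supplies others. A family $\mathcal M$ of models is *dense in $V$* if every nonempty open subset of $V$ contains $\Gamma$ for some $(\Gamma,u)\in\mathcal M$. A *copy* of a set $C\subset H$ is a set $\xi+tC$ with $t>0$.

LEMMA 4.3. *Let $f\colon H\to R$ be $C^{1+}$ on $V$, let $\mathcal M$ be dense in $V$, and let $\sigma>0$, $0<\varepsilon<1$. There exist a closed set $F'$, obtained by adjoining to $F$ compact sets of models in $\mathcal M$, and a function $g\colon H\to[0,2\varepsilon]$, with the following properties.*

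(a) *$g$ is Lipschitz of rank $3\varepsilon$, is $C^{1+}$ outside $F'$, and is positive on $V$. On $F$ we have $g=0$ and $\partial g=\{0\}$.*

(b) *If $x\in F'\setminus F$, then $\partial^\pi g(x)\ne\emptyset$, and $\partial g(x)$ lies in a copy of $\partial u(x)$ for some $(\Gamma,u)\in\mathcal M$.*

(c) *Let $\hat f\colon H\to R$ satisfy $\hat f\ge f+g$, with equality on $F'$. If, for some $x$ and $\xi$,*

$$\hat f(y)\ge\hat f(x)+\langle\xi,y-x\rangle-\sigma\|y-x\|^2\quad\forall y\in H, \tag{4.2}$$

*then $x\in F'$.*

PROOF. The function $g$ will be a low plateau containing many nearly conical pits, with a model at the bottom of each.

*Step 1: the scale.* Call a ball $B(x,t)\subset V$ *small* if $f'$ is Lipschitz on it, with least constant $M$, and

$$(\sigma+1+M)\,t\le\varepsilon\inf_{B(x,t)}d.$$

Each $x\in V$ is the center of a largest small ball. Denote its radius by $r(x)>0$, and the corresponding number $\sigma+1+M$ by $N(x)$. Put $r=0$ on $F$. A ball contained in a small ball is small, so $r$ is Lipschitz of rank 1. Set

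$$\gamma=10^{-3},\qquad\rho=\gamma r,\qquad\tau=\varepsilon d.$$

For $x\in V$ we then have

$$\rho(x)\le N(x)\rho(x)\le\gamma\tau(x), \tag{4.3}$$

$$\frac{\rho(y)}{\rho(x)},\ \frac{\tau(y)}{\tau(x)}\in[0.99,\,1.01]\quad\text{if }\|y-x\|\le10\rho(x). \tag{4.4}$$

Let $D\subset V$ be a maximal set for which the balls $B_a=B(a,\rho(a))$, $a\in D$, are pairwise disjoint. For each $y\in V$, maximality gives $a\in D$ with $\|y-a\|<\rho(y)+\rho(a)$, and hence

$$\|y-a\|<3\rho(y). \tag{4.5}$$

*Step 2: the construction.* For $a\in D$ choose $(\Gamma_a,u_a)\in\mathcal M$ with $\Gamma_a\subset B(a,\gamma\rho(a))$. Since $0\in\partial u_a(\Gamma_a)$, the minimum of $u_a$ is attained on $\Gamma_a$. We subtract a constant so that this minimum is 0. Then

$$\big|u_a(x)-\|x-a\|\big|\le\gamma\rho(a)\quad\forall x\in H.$$

The upper estimate for $u_a$ follows from its Lipschitz rank. The lower one follows from the subgradient inequality for a unit vector in the direction of $x-a$.

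For $x\in B_a$ define

$$\theta_a(x)=\tau(a)u_a(x)+N(a)\big(\rho(a)^2-\|x-a\|^2\big).$$

This function is positive. By (4.3), it is Lipschitz of rank $(1+2\gamma)\tau(a)$, and

$$\big|\theta_a(x)-\tau(a)\|x-a\|\big|\le2\gamma\tau(a)\rho(a). \tag{4.6}$$

Let $\eta=\tau\rho/4$. Define $g_0=\min\{\eta,\theta_a\}$ on each $B_a$, and $g_0=\eta$ elsewhere. By (4.4), on $B_a$ the function $\eta$ lies between $0.24\,\tau(a)\rho(a)$ and $0.26\,\tau(a)\rho(a)$. Thus (4.6) gives

$$g_0=\theta_a\ \text{ on }B(a,\rho(a)/5),\qquad g_0=\eta\ \text{ on }B_a\setminus B(a,\rho(a)/3). \tag{4.7}$$

If $x\in V$ lies in no $B_a$, then $\rho(x)\le2\|x-a\|$ for all $a\in D$. Such an $x$ is therefore at distance at least $\rho(x)/3$ from every ball $B(a,\rho(a)/3)$, and $g_0=\eta$ near $x$. Since the $B_a$ are open and disjoint, it also follows that

$$F'=F\cup\bigcup_{a\in D}\Gamma_a$$

is closed.

At every $x\in H$ we now have

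$$\limsup_{y\to x}\frac{|g_0(y)-g_0(x)|}{\|y-x\|}\le2\tau(x).$$

On $V$ this follows from the Lipschitz ranks of $\theta_a$, $\tau$ and $\rho$. On $F$ it follows from $0\le g_0\le d^2$. Hence $g_0$ is Lipschitz of rank $2\varepsilon$, and $\partial g_0=\{0\}$ on $F$. Also $g_0\le\varepsilon$, and $g_0>0$ on $V$. For $x\in\Gamma_a$, (4.7) gives

$$\partial^\pi g_0(x)=\partial g_0(x)=\tau(a)\partial u_a(x)-2N(a)(x-a).$$

Let $g$ be obtained by applying Lemma 4.2 to $g_0$ and the closed set $F'$. Since $g\ge g_0$, with equality on $F'$, properties (a) and (b) follow.

*Step 3: proof of* (c). Suppose that (4.2) holds at $x\in V$, and put $\zeta=\xi-f'(x)$. Let $y\in F'$, and suppose that $x$ and $y$ both lie in $B(z,r(z))$ for some $z\in V$. Then

$$f(y)\le f(x)+\langle f'(x),y-x\rangle+(N(z)-\sigma-1)\|y-x\|^2.$$

Since $\hat f(y)=f(y)+g_0(y)$ and $\hat f(x)\ge f(x)+g_0(x)$, we obtain

$$g_0(y)\ge g_0(x)+\langle\zeta,y-x\rangle-(N(z)-1)\|y-x\|^2. \tag{4.8}$$

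We first show that $x$ lies in a pit. Choose a unit vector $e$ with $\langle\zeta,e\rangle=\|\zeta\|$, and put $y_0=x+5\rho(x)e\in V$. By (4.5) there is $b\in D$ with $\|y_0-b\|<3\rho(y_0)$. Take any $y\in\Gamma_b$. By (4.4), $\|y-y_0\|\le4\rho(x)$, so that

$$\|y-x\|\le9\rho(x),\qquad\langle\zeta,y-x\rangle\ge\rho(x)\|\zeta\|.$$

By (4.6) and (4.4), $g_0(y)\le3\gamma\tau(b)\rho(b)\le4\gamma\tau(x)\rho(x)$. Now (4.8) with $z=x$, together with (4.3), yields

$$g_0(x)+\rho(x)\|\zeta\|\le85\gamma\,\tau(x)\rho(x)<\tfrac1{10}\tau(x)\rho(x).$$

Thus $\|\zeta\|<\tau(x)/10$ and $g_0(x)<\eta(x)$. Consequently $x\in B_a$ and $g_0(x)=\theta_a(x)$ for some $a\in D$.

By (4.3) and (4.4), the vector

$$p=\frac{\zeta+2N(a)(x-a)}{\tau(a)}$$

has norm less than 1. Since $(\Gamma_a,u_a)$ is a model, there is $y\in\Gamma_a$ with $p\in\partial u_a(y)$. Apply (4.8) to this $y$, with $z=a$. On substituting the formula for $\theta_a$, we find

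$$\tau(a)\big(u_a(y)-u_a(x)-\langle p,y-x\rangle\big)\ge\|y-x\|^2.$$

The left side is nonpositive, because $p\in\partial u_a(y)$. Hence $x=y\in F'$. ∎

PROPOSITION 4.4. *Let $A=\bigcup_{j\ge1}A_j$, where the $A_j\subset H$ are closed. Let $\mathcal M$ be a family of models, dense in $H\setminus A_1$, whose compact sets lie in $A$. There is a bounded Lipschitz function $f$ such that:*

(a) *$\operatorname{dom}(\partial^\pi f)=A$;*

(b) *each $\partial f(x)$ is a singleton or lies in a copy of $\partial u(x)$ for some $(\Gamma,u)\in\mathcal M$;*

(c) *$f=0$ and $\partial f=\{0\}$ on $A_1$, while $f>0$ outside $A_1$.*

PROOF. Put $F_0=\emptyset$ and $f_0=0$. Suppose that $F_{j-1}\subset A$ is closed and that $f_{j-1}$ is $C^{1+}$ outside $F_{j-1}$. Apply Lemma 4.3 to $f_{j-1}$, with

$$F=F_{j-1}\cup A_j,\qquad\sigma=j,\qquad\varepsilon=2^{-j}.$$

Call the resulting set and function $F_j$ and $g_j$, and put $f_j=f_{j-1}+g_j$. Then $F_j\subset A$ and $f_j$ is $C^{1+}$ outside $F_j$, so the induction continues.

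The sets $F_j$ increase to $A$. The function $f=\sum g_j$ is bounded and Lipschitz, and

$$f\ge f_j\ \text{ on }H,\qquad f=f_j\ \text{ on }F_j. \tag{4.9}$$

Let $\xi\in\partial^\pi f(x)$. Since $f$ is Lipschitz, (1.1) holds for all $y\in H$ with $\sigma=j$, provided $j$ is large. By (4.9) and Lemma 4.3(c), $x\in F_j\subset A$.

Conversely, let $x\in A$, and let $j$ be the first index with $x\in F_j$. If $x\in A_j$, then $x$ minimizes $g_j$; otherwise Lemma 4.3(b) applies. In both cases $\partial^\pi g_j(x)\ne\emptyset$. Since $f_{j-1}$ is $C^{1+}$ near $x$, it follows that $\partial^\pi f_j(x)\ne\emptyset$. By (4.9), $\partial^\pi f(x)\ne\emptyset$. This proves (a).

For any $x$, the set $\partial g_i(x)$ is a singleton if $x\notin F_i$, and is $\{0\}$ if $x\in F_{i-1}\cup A_i$. At most one index $i$ remains, and Lemma 4.3(b) applies to it. The sum rule gives

$$\partial f(x)\subset\sum_{i\le m}\partial g_i(x)+\{\xi:\|\xi\|\le3\cdot2^{-m}\}.$$

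Letting $m\to\infty$ proves (b), and also that $\partial f=\{0\}$ on $A_1$. The rest of (c) holds because every $g_j$ vanishes on $A_1$, and $g_1>0$ elsewhere. ∎

PROOF OF THEOREM 4.1. In both parts, (2) clearly implies (1).

Assume (1). Let $A_j$ be the set of $x$ for which (1.1) holds on $B(x,1/j)$ with $\sigma=j$ and some $\xi$ of norm at most $j$. Weak compactness of closed balls and lower semicontinuity of $f$ show that $A_j$ is closed. Thus $A=\bigcup A_j$ is an $F_\sigma$ set, and it is dense by Theorem 2.3.

In case (b), suppose that $E=A\cap V$ is $k$-thin for some nonempty open $V$. Then $E$ is nonempty, and Lemma 2.4 approximates its points by points of $A\setminus E=A\setminus V$. This is impossible, so (3) holds.

Assume (3). In case (a), apply Proposition 4.4 to the models $(\{a\},\|\cdot-a\|)$, $a\in A$. In case (b), apply it to the family of all models $(\Gamma,u)$ with $\Gamma\subset A$ and $\dim\partial u<k$ everywhere. This family is dense in $H$, by Theorem 3.1 applied to the sets $A\cap V$. In each case we obtain (2). ∎

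## 5. Exceptional sets for monotonicity, Lipschitz behavior, constancy, and convexity.

Let $U\subset H$ be open and convex. By a *criterion* we mean one of (M), (L) and (C) in Theorem 2.3, with a fixed cone $K$ containing a nonzero vector, or a fixed $C\ge0$. A set $E\subset U$ is *exceptional* for a criterion in a class of functions if, within that class, the conclusion follows when the hypothesis is imposed only at points of $U\setminus E$. In (C), this means that both $x_1$ and $x_2$ lie outside $E$.

THEOREM 5.1. *A $k$-thin set $E\subset U$ is exceptional for every criterion, in the class of lower semicontinuous $f\colon U\to(-\infty,\infty]$ which are finite somewhere and satisfy $\dim\partial^\pi f(x)<k$ for $x\in E$.*

PROOF. Each hypothesis is preserved under norm limits of pairs $(x,\xi)$. By Lemma 2.4, if it holds on $U\setminus E$ then it holds on $U$. Now apply Theorem 2.3. ∎

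In the opposite direction, the multiples of a single function defeat all the criteria.

THEOREM 5.2. *Suppose that $E\subset U$ is analytic, and is not the union of a $k$-thin set and a nowhere dense set. Then there exist an open ball $V$ with $\overline V\subset U$, and a Lipschitz function $f$ on $H$, such that:*

(a) *$\dim\partial f(x)<k$ for all $x$;*

(b) *$\partial^\pi f(x)\subset\{0\}$ for all $x\notin E$;*

(c) *$f>0$ on $V$, and $f=0$ elsewhere.*

*In particular, $E$ is exceptional for no criterion in the class of Lipschitz functions satisfying* (a).

PROOF. Let $O$ be the union of all open subsets of $H$ which meet $E$ in a $k$-thin set. By separability, $E\cap O$ is $k$-thin. If $O$ were dense, then $E\setminus O$ would be nowhere dense, contrary to the hypothesis. So some open ball is disjoint from $O$. This ball meets $E\subset U$, and hence contains an open ball $V$ with $\overline V\subset U$.

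Let $(V_i)$ be a countable base of nonempty open subsets of $V$. Each $E\cap V_i$ is analytic and not $k$-thin. Theorem 3.1 provides models $(\Gamma_i,u_i)$ with $\Gamma_i\subset E\cap V_i$ and $\dim\partial u_i<k$ everywhere. Apply Proposition 4.4 to these models, with

$$A_1=H\setminus V,\qquad A=A_1\cup\bigcup_i\Gamma_i.$$

The resulting $f$ satisfies (a) and (c). If $x\in V\setminus E$, then $\partial^\pi f(x)=\emptyset$. If $x\notin V$, then $\partial^\pi f(x)\subset\partial f(x)=\{0\}$. This proves (b).

Every positive multiple of $f$ satisfies all the hypotheses outside $E$. By (c), it is neither convex nor monotone along any diameter of $\overline V$. A sufficiently large multiple is not Lipschitz of rank $C$. ∎

COROLLARY 5.3. *Fix a criterion. An analytic set $E\subset U$ is exceptional for it in the class of strictly differentiable functions ($C^1$ functions, if $H=R^n$) if and only if $E$ is contained in the union of a nowhere dense set and countably many d.c. hypersurfaces.*

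PROOF. By Theorem 2.2, the condition says that $E=E_1\cup E_2$, with $E_1$ thin and $E_2$ nowhere dense. Its necessity is Theorem 5.2 with $k=1$.

For the sufficiency, let $f$ be strictly differentiable and satisfy the hypothesis outside $E$. By Theorem 2.3 and Lemma 2.4, the set $\operatorname{dom}(\partial^\pi f)\setminus E_1$ is dense in $U$. So is its part outside $\overline{E_2}$. Thus $f'$ satisfies the hypothesis on a dense set. Since $f'$ is locally bounded and norm-to-weak continuous, it satisfies the hypothesis throughout $U$. As $\partial^\pi f(x)\subset\{f'(x)\}$, Theorem 2.3 applies. ∎

The nowhere dense sets disappear if one asks, as in the classical theory, for a family of exceptional sets which is stable under translations and countable unions.

COROLLARY 5.4. *Let $U=H$, fix a criterion, and consider the class of lower semicontinuous $f\colon H\to R$ with $\dim\partial^\pi f<k$ everywhere. The $k$-thin sets form a translation invariant $\sigma$-ideal of exceptional sets. Every analytic member of any other such $\sigma$-ideal is $k$-thin.*

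PROOF. The first assertion follows from Theorem 5.1. Let $E$ be analytic and not $k$-thin, and let $Q\subset H$ be countable and dense. There are arbitrarily small balls which meet $E$ in a set that is not $k$-thin. Hence no nonempty open set meets $E+Q$ in a $k$-thin set. By Theorem 5.2, $E+Q$ is not exceptional. ∎

REMARK 5.5. The restriction on $\dim\partial^\pi f$ in Theorem 5.1 cannot be omitted. If $E$ is dense in some ball, repeat the proof of Theorem 5.2 with the models $(\{a\},\|\cdot-a\|)$, where $a$ runs through a countable subset of $E$ dense in a smaller ball. This shows that every set which is exceptional in the class of all Lipschitz functions is nowhere dense. We have not attempted to determine which nowhere dense sets are exceptional in that class.

REMARK 5.6. In infinite dimensions, the derivative of the function in Theorem 4.1(b) for $k=1$ is only shown to be norm-to-weak continuous. We do not know the analogous description for continuously Fréchet differentiable functions. The reduction to finite sets in Lemma 3.2 is not available there, since the norm diameter does not satisfy (3.1).
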